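\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{conjecture}[thm]{Conjecture}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\WW}{\mathbb{W}}

\title{\large\bf Joint Moments of Orthogonal and Symplectic Characteristic Polynomials: the Exact Range of Real Exponents \& Infinitely Many Phase Transitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gunes found the asymptotics of two kinds of joint moments of random matrices from the classical groups, by reducing them to averages over a Jacobi ensemble. We determine exactly how far each formula extends, for real exponents, over $Sp(2N)$ and $SO(2N)$. In both cases the moments are finite on a polygon with infinitely many sides, which reaches arbitrarily far into the region where the Jacobi ensemble cannot be normalised. For the characteristic polynomial and any number of its derivatives, the known power of $N$ persists wherever the moments are finite. For the second derivative the Painlev\'e description persists too, with a new boundary condition. For the $\mathcal Z$-function built from half of the eigenvalues, the known formula breaks down. The power of $\log N$ undergoes infinitely many phase transitions, with an extra factor $\log\log N$ at each transition point, and we compute the leading coefficient explicitly in every case. We also show that in the original range the relative error in this second formula has exact order $1/\log N$, outside two lines in the plane of exponents.
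\end{abstract}

\tableofcontents

\section{Motivation}
Throughout, $U$ is Haar distributed on $Sp(2N)$ or $SO(2N)$, and $\E_N$ is the corresponding expectation. The eigenvalues of $U$ are $e^{\pm i\theta_j}$ with $0<\theta_1<\dots<\theta_N<\pi$. Put
\[
\psi_U(\theta)=\det\left(I-e^{-i\theta}U\right),\qquad
\mathcal Z_U(\theta)=\prod_{j=1}^N 2\sin\frac{\theta_j-\theta}{2}.
\]
Gunes \cite{Gunes} studied the averages\footnote{The first exponent in $\mathfrak L_N$ is printed as $2s-h$ in \cite{Gunes}. The results there correspond to $s-h$, which is also the convention of \cite{ABKSW}.}
\[
\mathfrak L_N(s,h)=\E_N\left[|\psi_U(0)|^{s-h}|\psi_U''(0)|^h\right],\qquad
\mathfrak R_N(s,h)=\E_N\left[|\mathcal Z_U(0)|^{2s}\left|\frac{\mathcal Z_U'(0)}{\mathcal Z_U(0)}\right|^h\right].
\]
To treat the two groups together, we set $b=\frac12$ for $Sp(2N)$ and $b=-\frac12$ for $SO(2N)$, and we write
\[
a=s+b,\qquad \delta=\frac{s(s+2b)}{2},\qquad
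\mathfrak c(s)=(2\pi)^{s/2}\,2^{-s^2/2-2bs}\,G(1+b),
\]
where $G$ is the Barnes function. For certain exponents with $a>0$ and $h\ge0$, it is proved in \cite{Gunes} that
\begin{equation}\label{eq:known}
\mathfrak L_N(s,h)\sim \text{const}\cdot N^{\delta+2h},\qquad
\mathfrak R_N(s,h)\sim\frac{\mathfrak c(s)}{G(1+a)}\,N^{\delta+h}\left(\frac{\log N}{\pi}\right)^h,
\end{equation}
the first for $Sp(2N)$ and the second for both groups. We find all real $(s,h)$ for which each formula is true, and the correct asymptotics wherever the moment is finite but the formula is false.

\subsection{Joint Moments \& Eigenvalue Clusters}
Following Katz and Sarnak \cite{KatzSarnak} and Keating and Snaith \cite{KS}, moments of $\psi_U(0)$ serve as models for moments of central values of L-functions. For $a>-1$ one has $\E_N[\psi_U(0)^s]\sim\mathfrak c(s)N^\delta/G(1+a)$, while for $a\le-1$ this moment is infinite.

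Integer moments of derivatives were computed in \cite{Altug,AB}. Assiotis, Gunes, Keating and Wei \cite{AGKW} treated any number of derivatives with non-negative real exponents, subject to a restriction in the orthogonal case. The strongest result on $\mathfrak L_N$ is due to Assiotis, Bothner, Keating, Simm and Wei \cite{ABKSW}. They prove convergence, and a Painlev\'e representation, for $a>-1$ and complex $h$ with $\Re h<a+1$, which they call the full admissible range. We know of no later work on $\mathfrak R_N$.

The condition $a>-1$ is what allows one to normalise $\psi_U(0)^s\,dU$ to a probability measure. The joint moments do not need it, because a negative power of a derivative damps the singularity. For $a\le-1$, however, one must take account of several eigenvalues approaching $1$ together.

That such clusters govern negative moments is an idea of Berry and Keating \cite{BK}, made rigorous in \cite{FyK,FK}. In particular, Forrester and Keating \cite{FK} found piecewise linear exponents, with logarithms at the break points, for $\E_N|\det((1+\epsilon)I-U)|^{s}$ as $\epsilon\to0$ with $N$ fixed. Our averages contain no shift, and $N\to\infty$. For $\mathfrak R_N$ the small parameter will be produced by the other eigenvalues.

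We also build on work of Bufetov \cite{Buf}. He constructed the infinite Bessel point process as the scaling limit of non-normalisable Jacobi ensembles, using the parameter shift $(N,a)\mapsto(N-1,a+2)$. The same shift underlies our proofs. We need it with exact normalising constants, and with bounds that are uniform in $N$ up to the edge of integrability.

\subsection{Main Results}
Let $\Omega$ be the set of finite or infinite non-decreasing sequences $\lambda$ of positive numbers with $M(\lambda):=\sum_j1/\lambda_j<\infty$. We give $\Omega$ the topology of $\ell^1$ convergence of $(1/\lambda_j)_j$, padded with zeros if necessary. With $e_l$ the elementary symmetric functions, define
\[
D_r(\lambda)=\sum_{0\le l\le r/2}\frac{r!}{4^l(r-2l)!}\,e_l(1/\lambda_1,1/\lambda_2,\dots).
\]
Thus $D_0=D_1=1$ and $D_2=1+M/2$. On $\WW_n=\{0<u_1<\dots<u_n\}$ we use the measure
\[
\omega_n(du)=\prod_{i<j}(u_j-u_i)^2\prod_{i=1}^n u_i^a\,du_i ,
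\]
which is homogeneous of degree $n(n+a)$. When $n=0$ it is a unit point mass, and all factors involving $u$ are omitted.

\begin{defn}\label{def:nu}
Let $a\in\mathbb R$, and choose $n\ge0$ with $A=a+2n>-1$. Let $\xi_1<\xi_2<\cdots$ be the Bessel point process with kernel $\int_0^1J_A(2\sqrt{tx})J_A(2\sqrt{ty})\,dt$. Define a measure $\nu_a$ on $\Omega$ by
\[
\int F\,d\nu_a=\frac1{G(1+A)}\int_{\WW_n}\E\left[F(u,\xi)W(u,\xi)\right]\omega_n(du),\qquad
W(u,\xi)=\prod_{i,j}\left(1-\frac{u_i}{\xi_j}\right)_+^2 .
\]
\end{defn}

Here $(u,\xi)$ is the concatenated sequence, which is increasing whenever $W\neq0$. We will see that $\nu_a$ does not depend on $n$. For $a>-1$ it is a multiple of the law of the Bessel process. For $a\le-1$ it has infinite mass, and it is our version of the scaling limit in \cite{Buf}.

\begin{thm}\label{thm:der}
Let $h_0,\dots,h_R$ be arbitrary real numbers with sum $s$. For an integer $j\ge1$, consider the inequality
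\begin{equation}\label{eq:cond}
\sum_{r=0}^R h_r\min\left(j,\lfloor r/2\rfloor\right)<j(j+a).
\end{equation}
If \eqref{eq:cond} holds for every $j\geq 1$, then
\[
\lim_{N\to\infty}\frac{\E_N\left[\prod_{r=0}^R|\psi_U^{(r)}(0)|^{h_r}\right]}{N^{\delta+\sum_r rh_r}}
=\mathfrak c(s)\int\prod_{r=0}^R D_r^{h_r}\,d\nu_a\in(0,\infty).
\]
If \eqref{eq:cond} fails for some $j$, then the expectation is infinite for all $N\ge j$.
\end{thm}

In particular, the first formula in \eqref{eq:known} holds exactly on the polygon
\[
h<\min_{j\ge1}j(j+a).
\]
The real exponents covered by \cite{ABKSW} lie under one of its infinitely many sides. For a single derivative the answer is simple.

\begin{cor}\label{cor}
Let $r\ge2$ and $s\in\mathbb R$. If $s>-4\lfloor r/2\rfloor-2b$, then $N^{-\delta-rs}\,\E_N|\psi_U^{(r)}(0)|^s$ has a finite positive limit. Otherwise the moment is infinite for all $N\ge2\lfloor r/2\rfloor$.
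\end{cor}

For $\psi_U''(0)$ the range is thus $s>-5$ over $Sp(2N)$ and $s>-3$ over $SO(2N)$. The ranges known before were $s>-\frac32$ and $s>-\frac12$. The usual dictionary suggests the following statement, towards which we prove nothing here.

\begin{conjecture}
For fixed $s>-5$, the mean of $|L''(\frac12,\chi_d)|^s$ over fundamental discriminants $|d|\le X$ has order $(\log X)^{s(s+1)/2+2s}$.
\end{conjecture}

For the remaining results, put
\[
k=\min\{j\in\mathbb Z_{\ge0}:a+2j\ge-1\},\qquad \kappa=k(k+a)=\min_{j\ge0}j(j+a).
\]
We call $a$ \emph{critical} if $a+2k=-1$, that is, if $a\in\{-1,-3,-5,\dots\}$. Note that $\kappa=0$ for $a\ge-1$ and $\kappa<0$ for $a<-1$.

Let $f_a(t)=\int e^{-tM}d\nu_a$. If $h<0$, which is always the case in the part of the polygon with $a\le-1$, then by Tonelli's theorem the leading coefficient of $\mathfrak L_N(s,h)$ equals
\[
\frac{\mathfrak c(s)}{\Gamma(-h)}\int_0^\infty t^{-h-1}e^{-t}f_a(t/2)\,dt .
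\]

\begin{thm}\label{thm:P}
For every real $a$, the function $\tau_a(t)=t\frac{d}{dt}\log f_a(t)$ satisfies the $\sigma$-Painlev\'e III$'$ equation
\begin{equation}\label{eq:P3}
(t\tau_a'')^2+4(\tau_a')^2(t\tau_a'-\tau_a)-(a\tau_a'+1)^2=0,\qquad t>0 .
\end{equation}
As $t\to0$, we have $\tau_a(t)\to\kappa$ and
\begin{equation}\label{eq:smallt}
f_a(t)\sim t^{\kappa}\prod_{j=1}^k\Gamma(j)\Gamma(j-a-2k)\times
\begin{cases}1/G(1+a+2k),&a\text{ not critical},\\ \log(1/t),&a\text{ critical}.\end{cases}
\end{equation}
\end{thm}

For $a>-1$ this is contained in \cite{ABKSW}, which extends \cite{Gunes,AGKW}. For $a<-1$ the boundary value $0$ found in those papers has to be replaced by $\kappa$. In $\mathfrak L_N$ this change affects only the leading coefficient. Our last theorem shows that in $\mathfrak R_N$ it affects the order of growth.

\begin{thm}\label{thm:R}
Let $s,h\in\mathbb R$.
\begin{enumerate}
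\item[(i)] If $h\ge2j(j+a)$ for some integer $j\ge1$, then $\mathfrak R_N(s,h)=\infty$ for all $N\ge j$.
\item[(ii)] Otherwise, as $N\to\infty$,
\[
\mathfrak R_N(s,h)\sim\frac{\mathfrak c(s)I_k}{2^h}\,N^{\delta+h}\left(\frac2\pi\log N\right)^{h-2\kappa}\times
\begin{cases}1/G(1+a+2k),&a\text{ not critical},\\ 2\log\log N,&a\text{ critical},\end{cases}
\]
where $I_0=1$ and, for $k\ge1$,
\[
I_k=2^k\,\frac{\Gamma(2\kappa-h)}{\Gamma(-h)}\,\det\big[\Gamma(2-2a-2i-2j)\big]_{i,j=1}^k>0 .
\]
\item[(iii)] If $a>-\frac12$ and $h<2a+2$, then
\[
\mathfrak R_N(s,h)=\frac{\mathfrak c(s)}{G(1+a)}\,N^{\delta+h}\left(\frac{\log N}{\pi}\right)^h
\left(1+\frac{h\beta(a)+o(1)}{\log N}\right),
\]
where $\beta(a)=\log4-1-\frac{\Gamma'}{\Gamma}\left(a+\frac12\right)$.
\end{enumerate}
\end{thm}

Hence $\mathfrak R_N(s,h)$ has the order given in \eqref{eq:known} if and only if $a>-1$ and $h<2a+2$. For all other real exponents it is infinite or of strictly larger order. Moreover $\beta$ is strictly decreasing, so in the range of (iii) the relative error in \eqref{eq:known} has exact order $1/\log N$, except when $h=0$ and for one value of $s$.

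\begin{rmk}
In the proof of (ii), the main contribution comes from matrices with $k$ eigenangles of size $1/(N\log N)$, well below the mean spacing. At a critical point one further eigenangle ranges over all scales between $1/(N\log N)$ and $1/N$, and this produces the double logarithm. The simplest example is $s=-\frac12$, $h=-1$ over $SO(2N)$:
\[
\E_N\left[\frac1{|\mathcal Z_U'(0)|}\right]\sim2\pi\,\mathfrak c\!\left(-\tfrac12\right)N^{-5/8}\,\frac{\log\log N}{\log N}.
\]
\end{rmk}

Below, $c$ and $C$ denote positive constants that may depend on the fixed parameters but not on $N$.

\section{Proof of Theorem \ref{thm:der}}
For $A,B>-1$, the Jacobi ensemble $\mu_m^{(A,B)}$ is the probability measure
\[
\frac1{Z_m(A,B)}\prod_{i<j}(y_j-y_i)^2\prod_{j=1}^m y_j^A(1-y_j)^B\,dy_j,\qquad 0<y_1<\dots<y_m<1 .
\]
Selberg's integral gives
\begin{equation}\label{eq:selberg}
Z_m(A,B)=\prod_{j=1}^{m}\frac{\Gamma(j)\Gamma(A+j)\Gamma(B+j)}{\Gamma(A+B+m+j)}.
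\end{equation}
By Weyl's formula the points $x_j=\sin^2(\theta_j/2)$ have law $\mu_N^{(b,b)}$; see \cite{Forrester} for both facts. We write $\lambda_j=N^2x_j$, and note that $\psi_U(0)=\mathcal Z_U(0)^2=\prod_j4x_j$.

The plan is to integrate over the $n$ smallest points by hand. The remaining points then follow a true Jacobi ensemble, in which $M$ has as many moments as we wish once $n$ is large. Given $n\ge0$ with $A=a+2n>-1$, and $N>n$, we always use the notation
\[
y\sim\mu_{N-n}^{(A,b)},\qquad y_j=\sin^2(\vartheta_j/2),\quad\vartheta_j\in(0,\pi),\qquad \eta_j=N^2y_j .
\]

\begin{prop}\label{prop:split}
For measurable $F\ge0$,
\begin{equation}\label{eq:split}
N^{-\delta}\,\E_N\left[\psi_U(0)^sF(\lambda)\right]=d_{N}\int_{\WW_n}\E\left[F(u,\eta)W_N(u,\eta)\right]\omega_n(du),
\end{equation}
where $W_N=W(u,\eta)\prod_i(1-u_i/N^2)^b$ if $u_n<\eta_1$, and $W_N=0$ otherwise. Furthermore,
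\[
0\le W_N\le\mathbf 1_{\{u_n<\eta_1\}},\qquad d_{N}=\frac{\mathfrak c(s)}{G(1+A)}\left(1+O(1/N)\right).
\]
\end{prop}

\begin{proof}
Put $u_i=N^2x_i$ for $i\le n$ and $y_j=x_{n+j}$. The cross terms in the squared Vandermonde determinant are
\[
\prod_{i,j}(y_j-x_i)^2=\prod_jy_j^{2n}\prod_{i,j}(1-u_i/\eta_j)^2 .
\]
This gives \eqref{eq:split} with
\[
d_N=4^{sN}N^{-\delta-2n(n+a)}\,\frac{Z_{N-n}(A,b)}{Z_N(b,b)} .
\]
Since $\eta_1<N^2$ and $b>-2$, we have $(1-u_i/N^2)^b(1-u_i/\eta_1)^2\le1$ for $u_i<\eta_1$. This proves the bound on $W_N$. Next, by \eqref{eq:selberg}, $Z_{N-n}(A,b)$ equals
\[
\frac{G(N+1-n)\,G(N+1+a+n)\,G(N+1+b-n)\,G(N+1+a+b+n)}{G(1+A)\,G(1+b)\,G(2N+1+a+b)} .
\]
For fixed $x$, Stirling's formula for $G$ gives
\[
\log\frac{G(z+1+x)}{G(z+1)}=x\left(z\log z-z+\tfrac12\log2\pi\right)+\frac{x^2}2\log z+O(1/z).
\]
Hence, up to a factor $1+O(1/N)$, $Z_{N-n}(A,b)$ equals
\[
\frac{G(N+1)^4}{G(2N+1)}\cdot\frac{(2\pi)^{(a+b)/2}\,2^{-(a+b)^2/2}\,4^{-(a+b)N}\,N^{(a^2+b^2)/2+2n(n+a)}}{G(1+A)\,G(1+b)} .
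\]
Dividing by the case $n=0$, $a=b$ of this formula, and using $\delta=(a^2-b^2)/2$, we obtain the asymptotics of $d_N$.
\end{proof}

We now collect some classical estimates. The angles $\vartheta_j$ form a determinantal process with kernel $\sum_{l=0}^{N-n-1}p_l(\theta)p_l(\theta')$, where $p_l$ is the function $(\sin\frac\theta2)^{A+1/2}(\cos\frac\theta2)^{b+1/2}P_l^{(A,b)}(\cos\theta)$ normalised in $L^2(0,\pi)$. By \cite[Theorems 7.32.2 and 8.21.13]{Szego}, for $0<\theta\le\pi/2$ we have $p_l(\theta)=O\big(((l+1)\theta)^{A+1/2}\big)$ if $(l+1)\theta\le1$, and otherwise
\[
p_l(\theta)=\sqrt{\frac2\pi}\cos\left(\Big(l+\frac{A+b+1}2\Big)\theta-\frac\pi2\Big(A+\frac12\Big)\right)+O\left(\frac1{(l+1)\theta}\right).
\]
Let $\rho_N(w)=N^{-1}\sum_lp_l(w/N)^2$ be the one-point density of the points $w_j=N\vartheta_j$. We square these estimates and sum over $l$. The oscillating terms form a geometric sum of size $O(1/\theta)$, and we obtain
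\begin{equation}\label{eq:dens}
\begin{aligned}
\rho_N(w)&\le Cw^{2A+1}&&(0<w\le1),\\
\left|\rho_N(w)-1/\pi\right|&\le Cw^{-1}\log(2w)&&(1\le w\le\pi N/2).
\end{aligned}
\end{equation}
The same bounds hold for $\rho_N(\pi N-w)$, with $b$ in place of $A$. In particular $\rho_N\le C$ on $[1,\pi N)$. The Mehler--Heine formula \cite[Theorem 8.1.1]{Szego} gives the standard hard edge limit: the kernel of the $w_j$ converges, locally uniformly on $(0,\infty)^2$, to
\begin{equation}\label{eq:MH}
\sqrt{ww'}\int_0^1tJ_A(tw)J_A(tw')\,dt .
\end{equation}
This is the kernel of the points $2\sqrt{\xi_j}$. Finally, for any $g$ that is bounded above, with the value $-\infty$ allowed,
\begin{equation}\label{eq:exp}
\E\left[e^{\sum_jg(w_j)}\right]\le\exp\int(e^g-1)\rho_N .
\end{equation}
Indeed, by Andr\'eief's identity the left side is the determinant of the positive semidefinite matrix $S=\big[\int_0^\pi e^{g(N\theta)}p_ip_j\,d\theta\big]$, and $\det S\le e^{\operatorname{tr}(S-I)}$.

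\begin{prop}\label{prop:edge}
For fixed $n$ and $A>-1$, the following hold.
\begin{enumerate}
\item[(i)] $\PP(\eta_1>u)\le Ce^{-c\sqrt u}$ for all $u>0$, and likewise for $\xi_1$.
\item[(ii)] $\sup_N\E[M(\eta)^q]<\infty$ for $0\le q<A+1$.
\item[(iii)] $\eta\to\xi$ in distribution in $\Omega$.
\end{enumerate}
\end{prop}

\begin{proof}
We use the inequalities $w_j^2/\pi^2\le\eta_j\le w_j^2/4$.

(i) If $\eta_1>u$, then $\sqrt u<N$ and no $w_j$ lies in $(0,\sqrt u)$. By \eqref{eq:exp} and \eqref{eq:dens}, this has probability at most $\exp(-\sqrt u/\pi+C\log^2(2+u))$. The bound passes to $\xi_1$ by (iii).

(ii) By \eqref{eq:exp} with $g(w)=\pi^2w^{-2}\mathbf 1_{\{w>1\}}$, the contribution to $M(\eta)$ of the points $w_j>1$ has a bounded exponential moment. The other points contribute at most $\pi^2Kw_1^{-2}\mathbf 1_{\{w_1\le1\}}$, where $K$ is their number. By \eqref{eq:exp} again, $K$ has a bounded exponential moment. For $q<q'<A+1$,
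\[
\E\left[w_1^{-2q'}\mathbf 1_{\{w_1\le1\}}\right]\le C\int_0^1w^{2A+1-2q'}dw<\infty ,
\]
and H\"older's inequality gives (ii).

(iii) By \eqref{eq:MH}, the point process $\eta$ converges to $\xi$ on $(0,\infty)$. The first bound in \eqref{eq:dens} shows that no points escape to $0$. Hence $(\eta_1,\dots,\eta_m)\to(\xi_1,\dots,\xi_m)$ in distribution for each $m$. For $V\ge1$ we have, uniformly in $N$,
\[
\E\sum_{\eta_j>V}\frac1{\eta_j}\le\frac{C}{\sqrt V},\qquad \PP(\eta_m\le V)\le\frac{C\sqrt V}{m}.
\]
So $\sum_{j>m}1/\eta_j\to0$ in probability as $m\to\infty$, uniformly in $N$. By Fatou's lemma the same holds for $\xi$, and (iii) follows.
\end{proof}

A truncation of this kind is used in \cite{ABKSW} to prove that $M(\eta)$ converges.

\begin{prop}\label{prop:conv}
Let $F_N,F\ge0$ be measurable functions on $\Omega$ such that $F_N(\lambda^{N})\to F(\lambda)$ whenever $\lambda^{N}\to\lambda$. Suppose that
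\[
F_N(u,\eta)\le B(u)(1+M(\eta))^Q\qquad\text{whenever }u_n<\eta_1,
\]
where $0\le2Q<A+1$ and $\int B(u)e^{-c\sqrt{u_n}}\omega_n(du)<\infty$ for every $c>0$. Then
\[
N^{-\delta}\,\E_N\left[\psi_U(0)^sF_N(\lambda)\right]\longrightarrow\mathfrak c(s)\int F\,d\nu_a<\infty .
\]
\end{prop}

\begin{proof}
Fix $u$. The function $W(u,\cdot)$ is continuous on $\Omega$. By Proposition \ref{prop:edge}, $F_N(u,\eta)W_N(u,\eta)$ therefore converges in distribution to $F(u,\xi)W(u,\xi)$, and it is bounded in $L^2$. So its expectation converges. By the Cauchy--Schwarz inequality this expectation is at most
\[
CB(u)\,\PP(\eta_1>u_n)^{1/2}\le CB(u)e^{-c\sqrt{u_n}}.
\]
Now apply dominated convergence in \eqref{eq:split}.
\end{proof}

Take $F_N=F=F_0e^{-tM}$, where $t>0$ and $F_0\ge0$ is bounded and continuous. The hypotheses hold for every $n$ with $a+2n>-1$, with $Q=0$ and $B(u)=Ce^{-t/u_1}$. Since the left side does not involve $n$, neither does $\nu_a$. We also obtain
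\begin{equation}\label{eq:laplace}
N^{-\delta}\,\E_N\left[\psi_U(0)^se^{-tM(\lambda)}\right]\longrightarrow\mathfrak c(s)f_a(t)\in(0,\infty).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:der}]
Pairing conjugate eigenvalues gives
\[
\frac{\psi_U(iz/N)}{\psi_U(0)}=e^z\prod_{j=1}^N\left(1+\frac{N^2\sinh^2(z/2N)}{\lambda_j}\right).
\]
All Taylor coefficients on the right are non-negative. Hence
\begin{equation}\label{eq:Dr}
D_{r,N}(\lambda):=\sum_{0\le l\le r/2}c_{r,l,N}\,e_l(1/\lambda)=\frac{|\psi_U^{(r)}(0)|}{N^r\psi_U(0)},
\end{equation}
where $c_{r,l,N}$ is the $r$-th derivative of $e^z(N\sinh(z/2N))^{2l}$ at $z=0$. These coefficients are positive and tend to $r!/(4^l(r-2l)!)$, and $D_{r,N}\geq 1$. The moment in the theorem is $N^{\sum rh_r}\E_N[\psi_U(0)^sF_N]$, where $F_N=\prod_rD_{r,N}^{h_r}$. As each $e_l$ is continuous on $\ell^1$, $F_N$ converges to $F=\prod_rD_r^{h_r}$ in the sense of Proposition \ref{prop:conv}.

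\textbf{Step 1: convergence.} Put $Q=\sum_r|h_r|\lfloor r/2\rfloor$, and choose $n>R$ with $a+2n+1>2Q$. Write $m=\lfloor r/2\rfloor$. Since the $u_i$ increase, the largest product of at most $m$ of the numbers $1/u_i$ is
\[
\Pi_m(u)=\prod_{i\le m}\min(1,u_i)^{-1}.
\]
Using $e_l(1/u,1/\eta)=\sum_ie_i(1/u)e_{l-i}(1/\eta)$ and $e_i(1/\eta)\le M(\eta)^i$, we find
\[
c\,\Pi_m(u)\le D_{r,N}(u,\eta)\le C\,\Pi_m(u)(1+M(\eta))^m .
\]
So, whatever the signs of the $h_r$, we have $F_N\le B(u)(1+M(\eta))^Q$ with
\[
B(u)=C\prod_{i=1}^n\min(1,u_i)^{-H_i},\qquad H_i=\sum_{r\ge2i}h_r .
\]
To check the integrability of $B$, we use
\begin{equation}\label{eq:vdm}
\omega_n(du)\le\prod_{i=1}^nu_i^{a+2i-1}\,\frac{du_i}{u_i},
\end{equation}
and divide $\WW_n$ according to the number of coordinates below $1$. The coordinates above $1$ give a finite integral, because of the factor $e^{-c\sqrt{u_n}}$. We integrate those below $1$ in increasing order. The $j$-th of these integrals converges at $0$, because
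\[
\sum_{i\le j}(a+2i-1-H_i)=j(j+a)-\sum_rh_r\min(j,\lfloor r/2\rfloor)>0 .
\]
Thus Proposition \ref{prop:conv} applies. The limit is positive since $F>0$ and $\nu_a\ne0$.

\textbf{Step 2: divergence.} Suppose that \eqref{eq:cond} fails for $j$, and fix $N\ge j$. Let $E_\epsilon$ be the event that $\lambda_i\in(2i\epsilon,(2i+1)\epsilon)$ for $i\le j$, and that $\lambda_{j+1},\dots,\lambda_N$ lie in fixed disjoint compact subintervals of $(0,N^2)$, taken in increasing order. As $\epsilon\to0$ with $N$ fixed,
\begin{equation}\label{eq:Eeps}
\E_N\left[\psi_U(0)^s\mathbf 1_{E_\epsilon}\right]\asymp\epsilon^{j(j+a)} .
\end{equation}
By \eqref{eq:Dr}, $D_{r,N}\asymp\epsilon^{-\min(j,\lfloor r/2\rfloor)}$ on $E_\epsilon$. So for small $\epsilon$ the contribution of $E_\epsilon$ to the moment is bounded below by a positive constant. The events $E_{2^{-l}}$, $l\in\mathbb N$, are disjoint, and the moment is therefore infinite.
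\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Let $m=\lfloor r/2\rfloor\ge1$. For $j\le m$, \eqref{eq:cond} reads $j(j+b)>0$, which is true. For $j>m$ it reads
\[
-s<\frac{j(j+b)}{j-m}=4m+2b+\frac{(j-2m)(j-2m-b)}{j-m}.
\]
As $|b|<1$, the last fraction is non-negative at integers $j>m$, and it vanishes at $j=2m$.
\end{proof}

\section{Proof of Theorem \ref{thm:P}}
In the previous section we removed many points. To find exact constants we now remove as few as possible. For the rest of the paper,
\begin{equation}\label{eq:nmin}
n=k\quad\text{if $a$ is not critical},\qquad n=k+1\quad\text{if $a$ is critical}.
\end{equation}
In the critical case $A=1$, so $G(1+A)=1$. The next proposition is the source of the phase transitions in both remaining theorems.

\begin{prop}\label{prop:cluster}
Let $a\le-1$ and $q>-\kappa$. Let $\epsilon\to0$ along a sequence, and let $\Phi_\epsilon$ be measurable functions on $\WW_n$ with
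\begin{equation}\label{eq:dom}
0\le\Phi_\epsilon(u)\le C\min(1,u_1/\epsilon)^q\,e^{-c\sqrt{u_n}} .
\end{equation}
If $a$ is not critical, assume that $\Phi_\epsilon(\epsilon v)\to\Phi(v)$ for all $v\in\WW_k$. If $a$ is critical, assume that $\Phi_\epsilon(\epsilon v,\epsilon^\gamma)\to\Phi(v)$ for all $v\in\WW_k$ and $\gamma\in(0,1)$. Then
\[
\frac1{\epsilon^{\kappa}\log^{n-k}(1/\epsilon)}\int_{\WW_n}\Phi_\epsilon\,d\omega_n\longrightarrow\int_{\WW_k}\Phi\,d\omega_k<\infty .
\]
\end{prop}

\begin{proof}
Suppose first that $k\ge1$. By the definition of $k$, we have $a+2i-1<0$ for all $i\le k$. We may therefore use \eqref{eq:vdm} and integrate $v_k,\dots,v_2$ out to infinity, in this order. For any $\varphi\ge0$ this gives
\[
\int_{\WW_k}\varphi(v_1)\,\omega_k(dv)\le C\int_0^\infty\varphi(x)\,x^{\kappa-1}dx .
\]
Since $\kappa<0<q+\kappa$, the function $\min(1,v_1)^q(1+|\log v_1|)$ is $\omega_k$-integrable. If $a$ is not critical, the claim follows from the substitution $u=\epsilon v$ and dominated convergence.

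If $a$ is critical, write $u=(\epsilon v,z)$. Since $a+2k=-1$, the normalised integral equals $\int\widetilde\Phi_\epsilon\,d\omega_k$, where
\[
\widetilde\Phi_\epsilon(v)=\frac1{\log(1/\epsilon)}\int_{\epsilon v_k}^\infty\Phi_\epsilon(\epsilon v,z)\prod_{i=1}^k\left(1-\frac{\epsilon v_i}z\right)^2\frac{dz}z .
\]
Bounding the product by $1$ and using $v_k\ge v_1$, we get $\widetilde\Phi_\epsilon(v)\le C\min(1,v_1)^q(1+|\log v_1|)$ for $\epsilon\le\frac12$. For fixed $v$, the ranges $z<\epsilon$ and $z>1$ contribute $O(1/\log(1/\epsilon))$ to $\widetilde\Phi_\epsilon(v)$. On the remaining range we substitute $z=\epsilon^\gamma$, and bounded convergence gives $\widetilde\Phi_\epsilon(v)\to\Phi(v)$. Dominated convergence finishes this case.

If $k=0$, then $a=-1$ and only the $z$-integral is present. The same argument applies. The range $z<\epsilon$ is now controlled by \eqref{eq:dom}, because $q>0$.
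\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:P}]
Let $\sigma_N(t)=t\frac d{dt}\log\mathcal D_N(t)$, where
\[
\mathcal D_N(t)=\det\left[\int_0^1x^{i+j+a}(1-x)^be^{-t/x}dx\right]_{i,j=0}^{N-1}.
\]
For all parameters $a,b>0$, Chen and Dai \cite[Theorem 5.4]{CD} proved that
\[
(t\sigma_N'')^2=\left[N(N+a+b)-\sigma_N+(a+t)\sigma_N'\right]^2+4\sigma_N'(t\sigma_N'-\sigma_N)(b-\sigma_N').
\]
For fixed $N$ and $t>0$, both sides are real analytic in $(a,b)\in\mathbb R\times(-1,\infty)$, since $\mathcal D_N(t)>0$ there. So the identity holds on this whole set.

The left side of \eqref{eq:laplace} is a constant multiple of $\mathcal D_N(t/N^2)$. It is holomorphic for $\Re t>0$, and on $\Re t\ge t_0>0$ its modulus is at most its value at $t_0$. By Vitali's theorem, \eqref{eq:laplace} holds locally uniformly together with all derivatives. Thus $\sigma_N(t/N^2)\to\tau_a(t)$ for $t>0$, with all derivatives. Evaluating the identity at $t/N^2$, dividing by $N^4$ and letting $N\to\infty$ gives \eqref{eq:P3}.

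For $a>-1$, \eqref{eq:smallt} says only that $\nu_a$ has mass $1/G(1+a)$. For $a\le-1$, we apply Proposition \ref{prop:cluster} with $\epsilon=t$ and
\[
\Phi_t(u)=e^{-t\sum_i1/u_i}\,\E\left[e^{-tM(\xi)}W(u,\xi)\right].
\]
By Proposition \ref{prop:edge}(i), \eqref{eq:dom} holds for every $q>0$. We also have
\begin{equation}\label{eq:Wlow}
1-2nu_nM(\xi)\le W(u,\xi)\le1 ,
\end{equation}
so the convergence hypothesis holds with $\Phi(v)=e^{-\sum1/v_i}$. The substitution $v_i\mapsto1/v_i$ turns $\int\Phi\,d\omega_k$ into the Laguerre form of Selberg's integral with exponent $-a-2k$. Its value is $\prod_{j=1}^k\Gamma(j)\Gamma(j-a-2k)$, which proves \eqref{eq:smallt}.

Finally, by \eqref{eq:smallt} the convex functions $x\mapsto f_a(tx)/f_a(t)$ converge to $x^\kappa$ as $t\to0$. Hence their derivatives at $x=1$ converge, that is, $\tau_a(t)\to\kappa$.
\end{proof}

\section{Proof of Theorem \ref{thm:R}}
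Since $\mathcal Z_U'(0)/\mathcal Z_U(0)=-\frac12\sum_j\cot(\theta_j/2)$, we have
\begin{equation}\label{eq:RT}
\mathfrak R_N(s,h)=\left(\frac N2\right)^h\E_N\left[\psi_U(0)^s\,T(\lambda)^h\right],\qquad
T(\lambda)=\sum_j\sqrt{\frac1{\lambda_j}-\frac1{N^2}} .
\end{equation}
Put $L_N=\frac2\pi\log N$. The law of large numbers $T/L_N\to1$ for Jacobi ensembles with $A>0$ is due to Gunes \cite{Gunes}. We need it for all $A>-1$, together with bounds on the fluctuations and on negative moments.

\begin{prop}\label{prop:T}
Fix $n$ and $A>-1$, and write $T=T(\eta)=N^{-1}\sum_j\cot(w_j/2N)$. As $N\to\infty$:
\begin{enumerate}
\item[(i)] $\E|T-L_N|^q=O(1)$ for $0<q<2A+2$;
\item[(ii)] $\E\left[(T/L_N)^{-q}\mathbf 1_{\{T<L_N/2\}}\right]=O(1/N)$ for every $q\ge0$;
\item[(iii)] $\E[T]=L_N+\frac2\pi\beta(A)+o(1)$ if $A>-\frac12$.
\end{enumerate}
\end{prop}

\begin{proof}
(i) Let $g(w)=N^{-1}\cot(w/2N)\mathbf 1_{\{w>1\}}$ and $T_1=\sum_jg(w_j)$. We have $0\le g(w)\le2/w$, and
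\begin{equation}\label{eq:flat}
\frac1\pi\int_1^{\pi N}g(w)\,dw=-\frac2\pi\log\sin\frac1{2N}=L_N+\frac2\pi\log2+o(1).
\end{equation}
By \eqref{eq:dens} and the bound $\rho_N\le C$ on $[1,\pi N)$, we get $\int g\rho_N=L_N+O(1)$ and $\int g^2\rho_N=O(1)$. So for each fixed real $t$, \eqref{eq:exp} gives
\begin{equation}\label{eq:T1}
\E\left[e^{t(T_1-L_N)}\right]\le C\exp\int(e^{tg}-1-tg)\rho_N=O(1).
\end{equation}
Also $0\le T-T_1\le2Kw_1^{-1}\mathbf 1_{\{w_1\le1\}}$, where $K$ counts the points $w_j\le1$. As in the proof of Proposition \ref{prop:edge}(ii), this has a bounded $q$-th moment for $0<q<2A+2$.

(ii) Taking $t$ large and negative in \eqref{eq:T1} shows that $\PP(T<L_N/2)$ decays faster than any power of $N$. By the Cauchy--Schwarz inequality, it suffices to bound $\E[T^{-2q}]$ by some power of $N$. With $m=N-n$,
\[
N^2T^2\ge1-y_1\ge\prod_{j=1}^m(1-y_j)^{1/m},\qquad\text{so}\qquad
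\E[T^{-2q}]\le N^{2q}\,\frac{Z_m(A,b-q/m)}{Z_m(A,b)} .
\]
By \eqref{eq:selberg}, for large $m$ the logarithm of the last ratio is a sum of $2m$ increments of $\pm\log\Gamma$ over intervals of length $q/m$ inside $[\frac14,3m]$. It is therefore $O(\log N)$, as required.

(iii) The difference between $\E[T]$ and \eqref{eq:flat} is
\[
\int_0^{\pi N}\frac1N\cot\left(\frac w{2N}\right)\left(\rho_N(w)-\frac1\pi\mathbf 1_{\{w>1\}}\right)dw .
\]
The range $w>\pi N/2$ contributes $O(N^{-1}\log^2N)$, by the reflected form of \eqref{eq:dens}. On the rest, \eqref{eq:dens} provides an integrable majorant, because $A>-\frac12$. By \eqref{eq:MH} the integral tends to
\begin{equation}\label{eq:finitepart}
2\int_0^\infty\left(\rho(w)-\frac1\pi\mathbf 1_{\{w>1\}}\right)\frac{dw}w,\qquad
\rho(w)=\frac1w\int_0^wxJ_A(x)^2dx .
\end{equation}
For small $z>0$, Fubini's theorem and the Weber--Schafheitlin integral \cite[\S13.41]{Watson} give
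\begin{align*}
\int_0^\infty\frac{\rho(w)}{w^{1+z}}\,dw
&=\frac1{1+z}\int_0^\infty\frac{J_A(x)^2}{x^{z}}\,dx
=\frac{\Gamma(z)\,\Gamma\left(A+\frac{1-z}2\right)}{(1+z)\,2^z\,\Gamma\left(\frac{1+z}2\right)^2\Gamma\left(A+\frac{1+z}2\right)}\\
&=\frac1{\pi z}+\frac1\pi\left(\log2-1-\frac{\Gamma'}\Gamma\Big(A+\frac12\Big)\right)+O(z).
\end{align*}
(See \cite{MS} for Mellin transforms of hard edge densities in general.) Subtract $\frac1\pi\int_1^\infty w^{-1-z}dw=\frac1{\pi z}$ and let $z\to0$. This shows that \eqref{eq:finitepart} equals $\frac2\pi(\beta(A)-\log2)$. Adding \eqref{eq:flat} proves (iii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:R}]
\textbf{Step 1: part (i).} Fix $N\ge j$. On the event $E_\epsilon$ of \eqref{eq:Eeps} we have $T(\lambda)\asymp\epsilon^{-1/2}$. So the contribution of $E_\epsilon$ to \eqref{eq:RT} has order $\epsilon^{j(j+a)-h/2}\ge1$. Summing over $\epsilon=2^{-l}$ gives $\mathfrak R_N(s,h)=\infty$.

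\textbf{Step 2: part (ii) for $a>-1$, and part (iii).} Here $k=n=0$ and $A=a$, and the hypothesis of (ii) is $h<2a+2$. Put $X=T(\eta)/L_N-1$. By \eqref{eq:RT} and Proposition \ref{prop:split},
\[
\mathfrak R_N(s,h)=\frac{\mathfrak c(s)}{G(1+a)}\,N^{\delta+h}\left(\frac{\log N}\pi\right)^h\E\left[(1+X)^h\right]\left(1+O(1/N)\right).
\]
By Proposition \ref{prop:T}(i) and (ii), $X\to0$ in probability, and $\E[(1+X)^q]=O(1)$ for every real $q<2a+2$. Uniform integrability gives $\E[(1+X)^h]\to1$, which is (ii).

If $a>-\frac12$, choose $q$ with $\max(1,h)<q<2a+2$, and put $q_0=\min(q,2)>1$. Then
\[
\left|(1+X)^h-1-hX\right|\le C\left(|X|^{q_0}+|X|^q+(1+X)^{-|h|}\mathbf 1_{\{X<-1/2\}}\right).
\]
By Proposition \ref{prop:T}, the right side has expectation $O(L_N^{-q_0})$, while $\E[X]=(\beta(a)+o(1))/\log N$. This proves (iii).

\textbf{Step 3: part (ii) for $a\le-1$.} The hypothesis gives $h<2\kappa\le0$, on taking $j=k$ if $k\ge1$ and $j=1$ if $a=-1$. Let $n$ be as in \eqref{eq:nmin}, put $\epsilon=L_N^{-2}$, and define
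\[
\Phi_\epsilon(u)=\E\left[W_N(u,\eta)\left(\frac{T(u,\eta)}{L_N}\right)^h\right].
\]
By \eqref{eq:RT} and \eqref{eq:split},
\begin{equation}\label{eq:final}
\mathfrak R_N(s,h)=2^{-h}N^{\delta+h}L_N^h\,d_N\int_{\WW_n}\Phi_\epsilon\,d\omega_n .
\end{equation}
We check the hypotheses of Proposition \ref{prop:cluster} with $q=-h/2>-\kappa$.

Let $Y=\min(1,T(\eta)/L_N)$. If $u_n<\eta_1$ and $N\ge2$, then
\[
T(u,\eta)\ge Y\left(L_N+\sqrt{u_1^{-1}-N^{-2}}\right)\ge Y\max\left(L_N,u_1^{-1/2}\right),
\]
where we used $L_N\ge1/N$. Since $h<0$, it follows that
\begin{equation}\label{eq:Ybound}
W_N(u,\eta)\left(\frac{T(u,\eta)}{L_N}\right)^h\le Y^h\,\mathbf 1_{\{u_n<\eta_1\}}\min(1,u_1/\epsilon)^{q}.
\end{equation}
By Proposition \ref{prop:T}(ii), $\E[Y^{2h}]=O(1)$. The Cauchy--Schwarz inequality and Proposition \ref{prop:edge}(i) now give \eqref{eq:dom}.

Next, fix $v\in\WW_k$ and $\gamma\in(0,1)$. Let $u=\epsilon v$ if $a$ is not critical, and $u=(\epsilon v,\epsilon^\gamma)$ if it is. Then $u_n\to0$ and $M(\eta)$ is tight, so \eqref{eq:Wlow}, applied to $\eta$, shows that $W_N\to1$ in probability. By Proposition \ref{prop:T}(i),
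\[
\frac{T(u,\eta)}{L_N}\longrightarrow1+\sum_{i=1}^kv_i^{-1/2}\qquad\text{in probability},
\]
since the extra point in the critical case contributes at most $\epsilon^{(1-\gamma)/2}$. The left side of \eqref{eq:Ybound} is bounded in $L^2$, so its expectation converges. Thus the convergence hypothesis holds with $\Phi(v)=(1+\sum_iv_i^{-1/2})^h$.

Proposition \ref{prop:cluster} and \eqref{eq:final} now give
\[
\mathfrak R_N(s,h)\sim\frac{\mathfrak c(s)}{2^h\,G(1+a+2n)}\,N^{\delta+h}L_N^{h-2\kappa}\,(2\log L_N)^{n-k}\int_{\WW_k}\Phi\,d\omega_k .
\]
Since $\log L_N\sim\log\log N$, it remains to show that the last integral, which is positive, equals $I_k$.

This is immediate for $k=0$. For $k\ge1$, write
\[
\Phi(v)=\frac1{\Gamma(-h)}\int_0^\infty t^{-h-1}e^{-t}e^{-t\sum_iv_i^{-1/2}}\,dt
\]
and substitute $v\mapsto t^2v$. By homogeneity and Andr\'eief's identity,
\[
\int_{\WW_k}\Phi\,d\omega_k=\frac{\Gamma(2\kappa-h)}{\Gamma(-h)}\,\det\left[\int_0^\infty x^{a+i+j-2}e^{-1/\sqrt x}\,dx\right]_{i,j=1}^k .
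\]
The entries converge because $a+2k<1$, and they equal $2\Gamma(2-2a-2i-2j)$. This completes the proof.
\end{proof}

\end{document}
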